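\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\BZI}{\operatorname{PBnI}}
\newcommand{\SSI}{\operatorname{SSI}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\sc Sharp conditions for Penrose's limit theorem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\sc Abstract} \end{center}
\vspace{-3mm}
{\small
Lindner and Machover conjectured that voting power in large weighted games is almost always
asymptotically proportional to weight. We settle this for independent identically distributed
positive weights. If their distribution has infinite support, then the power ratios of a semivalue,
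given by a measure on $(0,1)$, converge almost surely to the weight ratios if and only if the mean
weight is finite and the relative quota lies in the support of that measure. For finite mean and simple
majority, an integral test decides whether the normalized Penrose-Banzhaf index almost surely
approaches the relative weights in the $\Vert\cdot\Vert_1$ norm. For simple majority and $n$ arbitrary
positive weights, we determine the limiting worst-case error in terms of the Laakso-Taagepera index.
The threshold is $n/\ln n$.
}

\section{Introduction}

Suppose that a stock company decides by simple majority, that one million owners hold one share each, and
that one further owner holds a block of shares. If the block consists of $100$ shares, then both her stake
and her normalized Penrose-Banzhaf index \cite{banzhaf,penrose} are close to $0.01\%$. If it consists of
$5000$ shares, then her stake is still below $0.5\%$, but her index exceeds $99\%$. Penrose \cite{penrose}
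expected the first kind of behavior whenever the effective number of players, today called the
\emph{Laakso-Taagepera index} \cite{laakso}, is large.

The assertion that the power ratio of two players tends to their weight ratio, as more and more players
join, is known as \emph{Penrose's limit theorem}. Lindner and Machover \cite{lindner_machover} proved it in
special cases in which the weights in question are repeated with positive frequency. It is false in
general, see also \cite{lindner_owen}, but they conjectured that it holds almost always. The simulations of
Chang, Chua, and Machover \cite{chang} support this for the Shapley-Shubik index \cite{shapley_shubik} at
all relative quotas below $1$, and for the Penrose-Banzhaf index at the quota $\tfrac12$ only. Kurz
\cite{kurz} compared the entire power distribution with the weight distribution. His examples show that,
even under simple majority, a large Laakso-Taagepera index is compatible with an error close to the largest
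possible one. They yield necessary conditions for limit results.

Here we give conditions that are necessary and sufficient. For independent identically distributed
weights, Theorem~\ref{thm_ratio} proves the conjecture of Lindner and Machover under the sole assumption of
a finite mean, for exactly the quotas suggested by the simulations. The assumption cannot be dropped.
Theorem~\ref{thm_laws} characterizes the distributions of finite mean for which the Penrose-Banzhaf index
under simple majority almost surely approaches the weights in the $\Vert\cdot\Vert_1$ norm. For all other
such distributions, a single player of vanishing relative weight holds nearly all power infinitely often.
The proof rests on a deterministic error bound, Theorem~\ref{thm_scales}, which applies if light players
are plentiful compared to heavy ones. Finally, Theorem~\ref{thm_laakso} determines how large the
Laakso-Taagepera index has to be for Penrose's own criterion to be correct in the $\Vert\cdot\Vert_1$ norm.
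None of these results needs integer weights or a bound on the ratio of the largest to the smallest weight.

The closest earlier results on random weights that we know of concern expected power. Weights that are
uniformly distributed on the simplex are treated in \cite{boratyn,jelnov}. The Shapley-Shubik index of the
largest and the smallest player, for exponentially decaying densities, is treated in \cite{filmus}.

Section~\ref{sec_prelim} fixes the notation. Section~\ref{sec_results} contains the theorems, their
discussion, and the inequality on which the $\Vert\cdot\Vert_1$ estimates are based. The longer proofs are
collected in an appendix.

\section{Preliminaries}
\label{sec_prelim}

Let $N=\{1,\dots,n\}$. For $u\in\R^n$ and $A\subseteq N$ we write $u_A$ for the restriction of $u$ to $A$
and $u(A)=\sum_{i\in A}u_i$. All weights are positive. In the \emph{weighted game} $v=[q;w]$ a coalition
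$S$ wins iff $w(S)\ge q$. A set $S\subseteq N\setminus\{i\}$ is an \emph{$i$-swing} if $q-w_i\le w(S)<q$.
Let $b_i(v,p)$ be the probability of an $i$-swing if the other players join independently with probability
$p$. Each probability measure $\xi$ on $(0,1)$ defines a \emph{semivalue} \cite{dubey}
$$
  \psi^\xi_i(v)=\int b_i(v,p)\,\xi(dp).
$$
Lebesgue measure gives the Shapley-Shubik index $\SSI$. The point mass at $\tfrac12$ gives the absolute
Penrose-Banzhaf index, whose normalization to sum $1$ is denoted by $\BZI$.

The relative weights are $\overline w=w/\Vert w\Vert_1$. Their maximum is $\Delta(w)$, and the
Laakso-Taagepera index is $L(w)=1/\Vert\overline w\Vert_2^2$. We measure the failure of proportionality
under simple majority by
$$
  D(w)=\left\Vert \BZI([\tfrac12;\overline w])-\overline w\right\Vert_1\in[0,2].
$$

For simple majority we abbreviate $b_i=b_i([\tfrac12;\overline w],\tfrac12)$. Let $\chi_1,\dots,\chi_n$ be
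independent uniform signs, $Z_A=\sum_{j\in A}\chi_jw_j$, and $\sigma_A=\Vert w_A\Vert_2$. The players with
a positive sign win iff $Z_N\ge0$, so that
\begin{equation}
  \label{eq_b}
  b_i=\PP(-w_i\le Z_{N\setminus\{i\}}<w_i)=2\,\E[\chi_i\one\{Z_N\ge0\}].
\end{equation}
The outcome agrees with the vote of $i$ unless $|Z_{N\setminus\{i\}}|\ge w_i$. If $j\ne i$ is decisive,
then one of the two votes of $j$ produces a disagreement. Hence
\begin{equation}
  \label{eq_dominant}
  b_i\ge1-\PP(|Z_{N\setminus\{i\}}|\ge w_i)\quad\text{and}\quad
  b_j\le2\,\PP(|Z_{N\setminus\{i\}}|\ge w_i)\ \text{ for } j\neq i.
\end{equation}
From $\E e^{tZ_A}\le e^{t^2\sigma_A^2/2}$ we have Hoeffding's inequality
$\PP(|Z_A|\ge z\sigma_A)\le2e^{-z^2/2}$. From $\E Z_A^4\le3\sigma_A^4$ and the inequalities of H\"older,
Paley-Zygmund, and Chebyshev we have
\begin{equation}
  \label{eq_pz}
  \E|Z_A|\ge\sigma_A/\sqrt3\quad\text{and}\quad
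  \PP(\sigma_A/2\le|Z_A|\le4\sigma_A)\ge\tfrac3{16}-\tfrac1{16}=\tfrac18.
\end{equation}
The notation $\E[Y;\mathcal E]$ stands for $\E[Y\one_{\mathcal E}]$.

Throughout, $X,X_1,X_2,\dots$ are independent identically distributed positive random variables,
$X^{(n)}=(X_1,\dots,X_n)$, and $W_n=X_1+\dots+X_n$. For a relative quota $q\in(0,1)$ let
$v_n=[qW_n;X^{(n)}]$. \emph{Penrose's limit theorem holds} for a realization of the weights if each player
has positive power for all large $n$ and
\begin{equation}
  \label{eq_plt}
  \lim_{n\to\infty}\frac{\psi_i^\xi(v_n)}{\psi_j^\xi(v_n)}=\frac{X_i}{X_j}\quad\text{for all } i,j.
\end{equation}

\section{Approximation results}
\label{sec_results}

The benchmark for limit results is Neyman's theorem, of which we recall a special case.

\begin{theorem}[\cite{neyman}]
  \label{thm_neyman}
  For fixed $q\in(0,1)$ we have $\Vert\SSI([q;\overline w])-\overline w\Vert_1\to0$ as $\Delta(w)\to0$.
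\end{theorem}

This controls an individual player only if the players of the same weight form a non-vanishing part of
the total weight, cf.\ \cite[Lemma 1]{kurz}. For a continuous weight distribution that never happens.
Our first result applies to each individual player.

\begin{theorem}
  \label{thm_ratio}
  Let $q\in(0,1)$ and let $\xi$ be a probability measure on $(0,1)$.
  \begin{enumerate}
    \item[(a)] If $\E X<\infty$ and $q\in\supp\xi$, then Penrose's limit theorem holds almost surely.
    \item[(b)] If $\E X<\infty$, $q\notin\supp\xi$, and the distribution of $X$ has infinite support, then
    it fails almost surely. For the Penrose-Banzhaf index it suffices here that $X$ is not constant.
    \item[(c)] If $\E X=\infty$, then it fails almost surely, since player $n$ is a dictator in $v_n$ for
    infinitely many $n$.
  \end{enumerate}
\end{theorem}

Thus, for a finite mean and non-constant weights, Penrose's limit theorem holds for the Shapley-Shubik
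index at every quota and for the Penrose-Banzhaf index precisely at $q=\tfrac12$. The proof, which like
those of the next three theorems is in the appendix, adapts the idea behind the ratio limit theorems of
Chung and Erd\H{o}s \cite{chung} and Stone \cite{stone}. Part (c) is a theorem of Kesten \cite{kesten} in
the language of voting.

By part (c) and the strong law of large numbers, $\Delta(X^{(n)})\to0$ almost surely iff $\E X<\infty$. In
that case Theorem~\ref{thm_neyman} shows that the whole Shapley-Shubik distribution approaches the weights.
For the Penrose-Banzhaf index the answer is different. It depends on the function
$$
  \delta(x)=\frac{x\cdot\PP(X\ge x)}{\E\left[X\cdot\min\left\{1,\frac{X\ln x}{x}\right\};\,X<x\right]},
$$
which is defined for all large $x$.

\begin{theorem}
  \label{thm_laws}
  Let $q=\tfrac12$ and $\E X<\infty$.
  \begin{enumerate}
    \item[(a)] We have $D(X^{(n)})\to0$ almost surely if and only if
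    $$
      \int^\infty\frac{\delta(x)}{x}\,dx<\infty.
    $$
    If the integral diverges, then almost surely $\limsup_n\BZI_n(v_n)=1$ and $\limsup_nD(X^{(n)})=2$.
    \item[(b)] If $\E X^{1+\gamma}<\infty$ for some $\gamma>0$, then $D(X^{(n)})\to0$ in probability if and
    only if $\delta(x)\to0$ as $x\to\infty$.
  \end{enumerate}
\end{theorem}

So the dominant player of \cite[Proposition 2]{kurz} is the decisive obstruction: if such players stop
appearing, then almost surely all other deviations from proportionality die out as well.

Since $\delta(x)=O(x^2\PP(X\ge x)/\ln x)$, the test in (a) is passed if $\E[X^2/\ln(2+X)]<\infty$. For a power
law $\PP(X\ge x)\sim cx^{-\alpha}$ with $\alpha=2$, the order of $\delta(x)$ is $(\ln x)^{-2}$, so that the
test is passed too. For $1<\alpha<2$ the order is $(\ln x)^{1-\alpha}$. In this range any two fixed players
obey Penrose's limit theorem and $D(X^{(n)})$ tends to $0$ in probability, while its upper limit is almost
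surely $2$. Convergence in probability can fail as well. For instance, $\delta$ is unbounded if $X$ takes
the values $x_k=2^{2^k}$ with probabilities proportional to $x_k^{-\alpha}$, where $1<\alpha<2$. We do not
know the criterion for convergence in probability if no moment of order above $1$ is finite.

The positive parts of Theorem~\ref{thm_laws} come from a counterpart of Theorem~\ref{thm_neyman} that
involves no randomness.

\begin{theorem}
  \label{thm_scales}
  There are absolute constants $K,C,c>0$ with the following property. Let $w\in\R^n_{>0}$ with
  $\Vert w\Vert_1=1$, and set $\ell=\ln(1/\Delta(w))$,
  $$
    m(x)=|\{j\,:\,w_j\ge x\}|,\quad\text{and}\quad
    H(x)=\sum_{j\,:\,w_j<x}\frac{w_j}{x}\min\left\{1,\frac{\ell w_j}{x}\right\}.
  $$
  If $H(x)\ge Km(x)$ for all $x\ge n^{-3/4}$, then $D(w)\le C\Delta(w)^c$.
\end{theorem}

Informally, $H(x)$ measures the ability of the players below $x$ to outvote a player of weight $x$. The
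games in \cite[Propositions 2 and 3]{kurz} violate the condition at $x=\Delta(w)$. Zipf's law
$w_j\propto1/j$ satisfies it for large $n$, since then $H(x)\ge m(x)\ln(\ell/2)$. We have made no attempt
to optimize the constants.

Next we return to Penrose's own criterion, where nothing but $n$ and $L(w)$ is known.

\begin{theorem}
  \label{thm_laakso}
  For each $t\in\R$ we have
  $$
    \lim_{n\to\infty}\ \sup\left\{D(w)\,:\,w\in\R^n_{>0},\ L(w)\ge\frac{n}{\ln n+t}\right\}
    =\frac{2}{1+\sqrt{2/\pi}\;e^{(1-t)/2}}.
  $$
  The limit is attained by games with one large player and $n-1$ players of equal weight.
\end{theorem}

By monotonicity, a bound $L(w)\ge L_n$ with $1\le L_n\le n$ forces $D(w)\to0$ if and only if
$n/L_n-\ln n\to-\infty$. If $n/L_n-\ln n\to+\infty$, then the worst-case error tends to $2$. Note that
$n/L(w)-1$ is the squared coefficient of variation of the weights.

Theorems~\ref{thm_scales} and~\ref{thm_laakso} both rely on the following lemma. It shows that power is
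nearly proportional to weight \emph{within} a group $A$, provided that no member is large relative to the
group and the group is not almost powerless. The players outside $A$ may have arbitrary weights.

\begin{lemma}
  \label{lemma_key}
  For $\emptyset\ne A\subseteq N$ let $\lambda_A=\sum_{j\in A}w_jb_j/\sigma_A^2$.
  \begin{enumerate}
    \item[(a)] We have
    $\E\big[|Z_A|;|Z_A|>|Z_{N\setminus A}|\big]\le\lambda_A\sigma_A^2\le
    \E\big[|Z_A|;|Z_A|\ge|Z_{N\setminus A}|\big]$.
    \item[(b)] Let $w_j\le x$ for all $j\in A$. If $\kappa\ge1$, $\lambda_Ax\ge2e^{-\kappa}$, and
    $\sigma_A^2\ge8\kappa x^2$, then
    $$
      \Vert b_A-\lambda_Aw_A\Vert_2\le4\sqrt\kappa\,\lambda_Ax.
    $$
  \end{enumerate}
\end{lemma}
\begin{proof}
  By (\ref{eq_b}) we have $\lambda_A\sigma_A^2=\E[2Z_A\one\{Z_N\ge0\}]$. Given $|Z_A|=a$ and
  $Z_{N\setminus A}=z$, the conditional expectation of the integrand is $a\one\{-a\le z<a\}$. This proves (a).

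  For (b) let $z_+=\max\{z,0\}$. Checking three cases gives, for $a>0$,
  $$
    a\big(\one\{z+a\ge0\}+\one\{z-a\ge0\}\big)-\big((z+a)_+-(z-a)_+\big)=-z\,\one\{-a\le z<a\}.
  $$
  Let $T_j$ be this quantity for $a=w_j$ and $z=Z_{N\setminus\{j\}}$. The left hand side shows that
  $\E[\chi_iT_j]=w_jb_i-2\,\E[\chi_i\chi_j(Z_N)_+]$ for $i\ne j$. The last term is symmetric in $i$ and
  $j$, so that
  \begin{equation}
    \label{eq_identity}
    w_jb_i-w_ib_j=\E[\chi_iT_j]-\E[\chi_jT_i].
  \end{equation}
  The right hand side of the definition shows that $|T_j|\le w_j\one_{\mathcal E_j}$ for an event
  $\mathcal E_j$ of probability $b_j$. If $b_j>0$ and $Y=\sum_iu_i\chi_i$ with $\Vert u\Vert_2=1$, then
  Jensen's inequality gives $\E[|Y|\mid\mathcal E_j]\le t^{-1}\ln(2e^{t^2/2}/b_j)$ for all $t>0$. Choosing
  $t=\sqrt{2\ln(2/b_j)}$ and maximizing over $u$ we obtain
  $$
    \sum_{i\ne j}\E[\chi_iT_j]^2\le2w_j^2b_j^2\ln(2/b_j),
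  $$
  where the right hand side is read as $0$ if $b_j=0$.

  The vector $r=b_A-\lambda_Aw_A$ is orthogonal to $w_A$. Lagrange's identity and (\ref{eq_identity}) yield
  $$
    2\sigma_A^2\Vert r\Vert_2^2=\sum_{i,j\in A}(w_jb_i-w_ib_j)^2\le8\sum_{j\in A}w_j^2b_j^2\ln(2/b_j).
  $$
  The function $s^2\ln(2/s)$ increases on $[0,1]$. Distinguishing whether or not $b_j\ge2e^{-\kappa}$, we get
  $b_j^2\ln(2/b_j)\le\kappa(b_j^2+\lambda_A^2x^2)$. Therefore
  $$
    \Vert r\Vert_2^2\le4\kappa\left(\frac{x^2}{\sigma_A^2}\left(\lambda_A^2\sigma_A^2+\Vert r\Vert_2^2\right)
    +\lambda_A^2x^2\right)\le8\kappa\lambda_A^2x^2+\tfrac12\Vert r\Vert_2^2,
  $$
  which is the claim.
\end{proof}

As $\lambda_A\sigma_A\le1$, the error in (b) is linear in $x/\sigma_A$, up to the factor $\sqrt\kappa$.
Bounds with a smaller power of $x/\sigma_A$ are known from the study of linear threshold functions, see
\cite{de,matulef}. The estimate for $\sum_i\E[\chi_iT_j]^2$ is the well-known level-$1$ inequality, cf.\
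\cite{talagrand}.

\appendix
\section*{Appendix}

We begin with two lemmas that produce dominant players. The first one is in the spirit of the integral tests
of Kesten \cite{kesten} and Erickson \cite{erickson}.

\begin{lemma}
  \label{lemma_record}
  Let $f_x(u)\in(0,1]$, for $x\ge e$ and $u>0$, be continuous, non-increasing in $x$, and non-decreasing in
  $u$. Set $F(x)=\E f_x(X)$ and assume $\E[1/F(X);X\ge e]=\infty$. Then for each $\eps>0$ there are almost
  surely infinitely many $n$ with $X_n\ge e$ and $\sum_{j<n}f_{X_n}(X_j)\le\eps$.
\end{lemma}
\begin{proof}
  The function $\phi(x)=1/F(x)$, extended by $0$ for $x<e$, is non-decreasing. Fix $M,n_0\geq 1$ and let $\tau$
  be the first $n\ge n_0$ with $\phi(X_n)\ge Mn$. By the second Borel-Cantelli lemma $\tau$ is almost surely
  finite. Given $\tau=n$ and $X_n=x$, each $X_j$ with $j<n$ is either unconditioned or conditioned on
  $\phi(X_j)<Mj$. So the conditional mean of $f_x(X_j)$ is at most $F(x)\le1/(Mn)$. By Markov's inequality,
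  $n=\tau$ has the required property with probability at least $1-1/(M\eps)$. Let $M\to\infty$ and then
  $n_0\to\infty$.
\end{proof}

For $x\ge e$ we set
$$
  g_x(u)=\min\left\{1,\frac ux\right\}\min\left\{1,\frac{u\ln x}{x}\right\},\quad
  h_x(u)=g_x(u)\one\{u<x\},\quad G(x)=\E g_x(X).
$$
Then $g_x(u)=h_x(u)+\one\{u\ge x\}$ and $\delta(x)=\PP(X\ge x)/\E h_x(X)$.

\begin{lemma}
  \label{lemma_dominant}
  If $w_i\ge x\ge e$ and $\sum_{j\ne i}g_x(w_j)\le\tfrac1{10}$, then
  $\BZI_i([\tfrac12;\overline w])\ge1-5nx^{-4}$.
\end{lemma}
\begin{proof}
  All other weights are below $x$. Those that are at least $x/\ln x$ sum to at most $x/10$, and the squares
  of the remaining ones sum to at most $x^2/(10\ln x)$. Hoeffding's inequality gives
  $\PP(|Z_{N\setminus\{i\}}|\ge x)\le2x^{-4}$. Now apply (\ref{eq_dominant}).
\end{proof}

For parts (a) and (b) of Theorem~\ref{thm_ratio} assume $\E X<\infty$ and let $\mu$ be the distribution of
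$X$. We fix a realization for which the empirical distributions converge weakly to $\mu$, $W_n/n\to\E X$,
and all $X_i$ lie in $\supp\mu$. Almost every realization is of this kind. It follows that
$\max_{k\le n}X_k=o(n)$ and that $\frac1n\sum_{k\le n}f(X_k)\to\int f\,d\mu$ for every continuous $f$ on
$[0,\infty)$ of at most linear growth.

The closed subgroup $\mathbb G$ of $\R$ generated by $\supp\mu$ is either $\R$ or $d\mathbb Z$ with $d>0$.
Let $Q$ be the least element of $\mathbb G$ with $Q\ge qW_n$, so that $v_n=[Q;X^{(n)}]$. For $p\in(0,1)$ and
$\theta\in\R$ put $z_k=1-p+pe^{\theta X_k}$, and let $Y_k\in\{0,1\}$ be independent with means
$\pi_k=pe^{\theta X_k}/z_k$. With $V_i=Q-\sum_{k\ne i}X_kY_k$, a change of measure gives
\begin{equation}
  \label{eq_tilt}
  b_i(v_n,p)=\frac{e^{-\theta Q}\prod_{k\le n}z_k}{z_i}\cdot\E\left[e^{\theta V_i};\,0<V_i\le X_i\right].
\end{equation}
Define
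$$
  I(p)=\max_{\theta\in\R}\int\left(\theta qx-\ln(1-p+pe^{\theta x})\right)\mu(dx).
$$
The derivative of the integral with respect to $\theta$ decreases strictly from $q\E X$ to $(q-1)\E X$. So
the maximizer $\theta(p)$ is unique. It is continuous in $p$ and has the sign of $q-p$. Hence $I$ is
continuous, non-negative, and vanishes only at $p=q$. Inserting a fixed $\theta$ of large absolute value
shows that $I(p)\to\infty$ for $p\to0$ and for $p\to1$. Finally, let
$$
  \varphi_p(x)=\frac{\int_0^xe^{\theta(p)s}\,ds}{1-p+pe^{\theta(p)x}}.
$$

\begin{lemma}
  \label{lemma_ratio}
  For fixed $i\ne j$ we have, uniformly for $p$ in compact subsets of $(0,1)$,
  $$
    \frac1n\ln b_i(v_n,p)\to-I(p)\quad\text{and}\quad
    \frac{b_i(v_n,p)}{b_j(v_n,p)}\to\frac{\varphi_p(X_i)}{\varphi_p(X_j)}.
  $$
\end{lemma}
\begin{proof}
  It suffices to treat sequences $p_n\to p\in(0,1)$. We use (\ref{eq_tilt}) with the parameters $p_n$ and
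  $\theta=\theta(p)$. Let $\nu_n$ be the distribution of $V=Q-\sum_{k\ne i,j}X_kY_k$. By the choice of $\theta$
  the mean of $V$ is $o(n)$, and its variance is at most $W_n\max_kX_k=o(n^2)$. For weights in a fixed
  bounded set the $\pi_k$ stay away from $0$ and $1$. All sets of players below exclude $i$ and $j$.

  \emph{Step 1: a lower bound.} Choose $0<a<a'$ with $\mu((a,a'))>0$. We claim that
  $\nu_n([-a',a'])\ge e^{-o(n)}$. For small $\eps>0$ take a set $A$ of $\lfloor\eps n\rfloor$ players with
  weights in $(a,a')$. Their $\pi_k$ lie in $[c,1-c]$, where $c>0$ does not depend on $\eps$. The variable
  $V+\sum_{k\in A}X_kY_k$ does not depend on $(Y_k)_{k\in A}$. It differs from $\sum_{k\in A}X_k\pi_k$ by $o(n)$
  in probability, so that it lies in $[0,\sum_{k\in A}X_k]$ with probability tending to $1$. In that case some
  value of $(Y_k)_{k\in A}$ gives $|V|\le a'$. Thus $\nu_n([-a',a'])\ge\frac12c^{\eps n}$ for large $n$, and
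  $\eps$ was arbitrary.

  \emph{Step 2: approximate invariance.} We claim that for each $g\in\mathbb G$ and $\eps\in(0,1)$ there is
  a $c>0$ such that, for all large $n$ and all intervals $J$,
  \begin{equation}
    \label{eq_shift}
    \nu_n(J)\le(1+\eps)\,\nu_n(J+g+[-\eps,\eps])+e^{-cn}.
  \end{equation}
  The set of reals $g$ that have this property for all $\eps$ is closed, and it is closed under addition.
  So it suffices to treat $g=\pm x$ with $x\in\supp\mu$. Let $A$ consist of the players with $|X_k-x|<\eps$.
  The sums
  $$
    M_0=\sum_{k\in A}\pi_k(1-Y_k)\quad\text{and}\quad M_1=\sum_{k\in A}(1-\pi_k)Y_k
  $$
  have the same mean, which is of order $n$. By Hoeffding's inequality both are within a factor
  $1\pm\eps/3$ of this mean, except with exponentially small probability. Switching the vote of player $k$
  shows
  $$
    \E[\pi_k(1-Y_k);V\in J]=\E[(1-\pi_k)Y_k;V\in J-X_k].
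  $$
  Summation over $A$ gives $\E[M_0;V\in J]\le\E[M_1;V\in J-x+[-\eps,\eps]]$, and likewise
  $\E[M_1;V\in J]\le\E[M_0;V\in J+x+[-\eps,\eps]]$. These two inequalities imply (\ref{eq_shift}) for $g=\mp x$.

  \emph{Step 3: the limit.} Let $c_n=\nu_n([-2a',2a'])$, which is $e^{-o(n)}$ by Step 1. Each compact set is
  covered by finitely many $\mathbb G$-translates of $[-a',a']$. So, by (\ref{eq_shift}), the measures
  $\nu_n/c_n$ are bounded on compact sets, and every subsequence has a further subsequence that converges
  vaguely to some $\nu$. We have $\nu([-2a',2a'])\ge1$. Letting $n\to\infty$ and then $\eps\to0$ in
  (\ref{eq_shift}), applied to slightly enlarged intervals, gives $\nu(J)\le\nu(J+g)$ for all compact
  intervals $J$ and all $g\in\mathbb G$. All these measures live on $\mathbb G$, so that $\nu$ is a Haar measure
  of $\mathbb G$.

  By invariance, the distributions of $V_i=V-X_jY_j$ and $V_j=V-X_iY_i$, divided by $c_n$, converge to $\nu$
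  as well. Hence the expectation in (\ref{eq_tilt}), divided by $c_n$, tends to
  $\int_{(0,X_i]}e^{\theta s}\nu(ds)$, and similarly for $j$. Both for $\mathbb G=\R$ and for
  $\mathbb G=d\mathbb Z$ this integral equals $\int_0^{X_i}e^{\theta s}ds$ times a positive constant that is the
  same for $i$ and $j$. As $\frac1n\ln(e^{-\theta Q}\prod_kz_k)\to-I(p)$, both assertions follow.
\end{proof}

\noindent
\textit{Proof of Theorem~\ref{thm_ratio}.}
We continue with the fixed realization. Let $I_0$ be the minimum of $I$ on $\supp\xi\subseteq(0,1)$, and let
$\Pi$ be the compact set where it is attained. Choose $\eta<\min\{q,1-q\}$ such that $I>I_0$ outside
$(\eta,1-\eta)$. For $p\le\eta$ we use (\ref{eq_tilt}) with $\theta=\theta(\eta)>0$. The $z_k$ then increase
with $p$, so that $b_i(v_n,p)\le e^{-nI(\eta)+o(n)}$ uniformly in $p\le\eta$. The range $p\ge1-\eta$ is
treated in the same way with $\theta=\theta(1-\eta)<0$.

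By Lemma~\ref{lemma_ratio} we have $\psi_i^\xi(v_n)\ge e^{-nI_0-o(n)}$, and the contribution of the $p$
outside any neighborhood of $\Pi$ is exponentially smaller. So a subsequence of any given subsequence of
the probability measures $b_1(v_n,p)\xi(dp)/\psi_1^\xi(v_n)$ converges weakly to a probability measure
$\rho$ on $\Pi$. Along it, Lemma~\ref{lemma_ratio} gives, for every $i$,
$$
  \frac{\psi_i^\xi(v_n)}{\psi_1^\xi(v_n)}\to\Psi(X_i),\quad\text{where}\quad
  \Psi(x)=\int\frac{\varphi_p(x)}{\varphi_p(X_1)}\,\rho(dp).
$$
If $q\in\supp\xi$, then $\Pi=\{q\}$ and $\varphi_q(x)=x$, which proves (a).

If $q\notin\supp\xi$, then $|\theta(p)|$ is bounded and bounded away from $0$ on $\Pi$. Thus $\Psi$ is bounded
on $\R$ and extends holomorphically to a strip around $\R$. Equation~(\ref{eq_plt}) would imply
$\Psi(x)=x/X_1$ on $\supp\mu$, in which the $X_i$ are dense. For an unbounded support this contradicts
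boundedness. For a bounded infinite support it extends to all of $\R$ by the identity theorem, with the same
contradiction. For the Penrose-Banzhaf index $\Psi(x)$ is a positive multiple of
$\tanh(|\theta(\tfrac12)|x/2)$. Then $\Psi(x)/x$ is strictly decreasing for $x>0$, and two different weights
suffice. This proves (b).

For (c) we apply Lemma~\ref{lemma_record} to $f_x(u)=\min\{1,u/x\}$. Suppose that $\E[1/F(X);X\ge e]$ were
finite. Then $\PP(X\ge x)/F(x)\le\E[1/F(X);X\ge x]\to0$, so that $xF(x)\le2M(x)$ for large $x$, where
$M(x)=\E[X;X\le x]$. For each large $x$ and $y\to\infty$ we would get
$$
  \E[1/F(X);x<X\le y]\ge\frac{M(y)-M(x)}{2M(y)}\to\frac12,
$$
a contradiction. Hence $W_{n-1}\le\eps X_n$ infinitely often for each $\eps\in(0,1)$. For
$\eps<\min\{q,1-q\}$ this makes player $n$ a dictator.\hfill$\blacksquare$

\bigskip

\noindent
\textit{Proof of Theorem~\ref{thm_scales}.}
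We take $K=10^8$, $\eps=10^{-3}$, and $c=\eps/3$. As $D(w)\le2$, we may assume that $\Delta=\Delta(w)$ is
below a suitable absolute constant. In particular, $\ell\ge K$.

\emph{Step 1: two scales.} By \emph{scales} we mean the numbers $2^kx_0$, where $k\ge0$ and $x_0=n^{-3/4}$. Put
$$
  R(x)=\sum_{j\,:\,w_j<x}\frac{w_j^2}{x^2},\qquad
  U(x)=R(x)+m(x)=\sum_j\min\left\{1,\frac{w_j}x\right\}^2,\qquad\Gamma(x)=H(x)+m(x).
$$
Then $R\le H\le\ell R$, $U\le\Gamma\le\ell U$, and $U(2x)\le U(x)\le4U(2x)$. For every scale the hypothesis
gives
\begin{equation}
  \label{eq_decay}
  m(x)\le\ell R(x)/K\quad\text{and}\quad\Gamma(2x)\le\tfrac12H(x)+m(x)\le\tfrac23\Gamma(x).
\end{equation}
From $1\le x_0\sqrt{nR(x_0)}+\Delta m(x_0)$ and $n\ge1/\Delta$ we get $U(x_0)\ge\tfrac14\Delta^{-1/2}$. So we
can let $y$ be the largest scale with $U(y)\ge\Delta^{-\eps}$, and $r=2^sy\ge y$ the largest scale with
$U(r)\ge\eps\ell$. We have
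\begin{equation}
  \label{eq_scales}
  U(y)<4\Delta^{-\eps},\qquad U(r)<4\eps\ell,\qquad y\le\sqrt\Delta,\qquad s\le3\eps\ell.
\end{equation}
The third bound follows from $1\le U(y)\le\Delta/y^2$ and the fourth from
$(3/2)^s\le\Gamma(y)/\Gamma(r)\le4\Delta^{-\eps}/\eps$. For scales $x\le r$ we have
$\eps\ell\le U(x)\le2\ell R(x)/K$, so that
\begin{equation}
  \label{eq_below}
  R(x)\ge\eps K/2>209.
\end{equation}
For scales $x\ge r$ with $m(x)\ge1$ we claim that
\begin{equation}
  \label{eq_above}
  J(x):=\sum_{j\,:\,w_j<x}w_j\min\{1,w_j/r\}\ge x\sqrt{\eps K/2}>208x.
\end{equation}
If $m(x)\ge\eps\ell/2$, then $J(x)\ge xR(x)\ge x\eps K/2$ by (\ref{eq_decay}). Otherwise put $t=x/(r\ell)$. Then
$$
  J(x)\ge r\big(U(r)-m(x)\big)\ge\frac{\eps x}{2t}\quad\text{and}\quad
  J(x)\ge\min\{1,t\}\,xH(x)\ge\min\{1,t\}\,Kx.
$$
For $t\ge1$ the second bound suffices, and for $t<1$ we multiply the two.

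\emph{Step 2: the players below $y$ have enough power.} We partition $N$ into blocks $B_0,B_1,\dots,B_h$ and
call $\rho_k=\sigma_{B_k}$ the size of $B_k$. (Montgomery-Smith \cite{montgomery} uses such blocks to bound
tail probabilities from below.) A block at scale $x$ is formed by adding unused players of weight below $x$
until the required size is reached. In this order we form
\begin{itemize}
  \item a block $B_0$ at scale $y$ with $144y^2\le\rho_0^2<145y^2$;
  \item for each of the $s$ scales $x=y,2y,\dots,r/2$, exactly $24$ blocks with squared size in $[x^2,2x^2)$;
  \item as many blocks at scale $r$ with squared size in $[r^2,2r^2)$ as the unused players allow, and one
  block of size below $r$ for the players of weight below $r$ that are left, if there are any;
  \item one block for each player of weight at least $r$, in order of increasing weight.
\end{itemize}
The first two items are possible by (\ref{eq_below}), since the squared sizes used up to and including scale
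$x$ sum to less than $145y^2+48\cdot\frac43x^2\le209x^2$. By (\ref{eq_scales}) the number of blocks is at
most $2+24s+U(r)\le77\eps\ell$. Moreover,
\begin{equation}
  \label{eq_blocks}
  8\rho_k<\rho_0+\dots+\rho_{k-1}\quad\text{for all }k\ge1.
\end{equation}
Indeed, such a block at a scale $x\le r$ has size below $\sqrt2x$, and the preceding sizes sum to at least
$12x$. Now consider a player of weight in $[x,2x)$, where $x\ge r$ is a scale. The blocks of the first three
items have size at most $13r$, so their sizes sum to at least $\sum_{j:w_j<r}w_j^2/(13r)$. Hence the sizes
preceding this player sum to at least $J(x)/13>16x$ by (\ref{eq_above}).

Let $a_k=|Z_{B_k}|$. By (\ref{eq_pz}), with probability at least $8^{-h-1}$ we have
$\rho_k/2\le a_k\le4\rho_k$ for all $k$. Then $a_k<a_0+\dots+a_{k-1}$ for $k\ge1$ by (\ref{eq_blocks}). Given
the $a_k$, the signs of the $Z_{B_k}$ are independent and uniform. Choose them for $k=h,h-1,\dots,1$, each
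one opposite to the sign of the sum so far. By induction, after step $k$ the sum has absolute value below
$a_0+\dots+a_{k-1}$. Consequently
$$
  \PP\big(|Z_{B_0}|>|Z_{N\setminus B_0}|,\ |Z_{B_0}|\ge6y\big)\ge16^{-77\eps\ell}\ge\Delta^{0.22},
$$
and Lemma~\ref{lemma_key}(a) gives $\sum_{j\in B_0}w_jb_j\ge6y\Delta^{0.22}$.

Let $y_k=2^{-k}y$ for $0\le k\le k_0$, where $y_{k_0}=x_0$. Put $A_k=\{j\,:\,w_j<y_k\}$ and
$\lambda_k=\lambda_{A_k}$. Since $B_0\subseteq A_0$ and $\sigma_{A_0}^2\le4\Delta^{-\eps}y^2$, we have shown
\begin{equation}
  \label{eq_lambda}
  \lambda_0y\ge\Delta^{1/4},\quad\text{and hence}\quad\lambda_0\ge\Delta^{-1/4}.
\end{equation}

\emph{Step 3: passing down the scales.} By (\ref{eq_decay}),
$$
  R(y_k)\ge\frac{\Gamma(y_k)}{2\ell}\ge\left(\frac32\right)^k\frac{\Delta^{-\eps}}{2\ell}.
$$
We show by induction that $|\lambda_k/\lambda_0-1|\le\Delta^{c}\le\tfrac12$. If this holds for $k$, then the
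last bound and (\ref{eq_lambda}) allow us to apply Lemma~\ref{lemma_key}(b) with $x=y_k$ and $\kappa=\ell+k$.
We obtain
\begin{equation}
  \label{eq_level}
  \Vert b_{A_k}-\lambda_kw_{A_k}\Vert_2\le6\sqrt{\ell+k}\;\lambda_0y_k.
\end{equation}
For $k<k_0$ the Cauchy-Schwarz inequality on $A_{k+1}$ now gives
$$
  |\lambda_{k+1}-\lambda_k|\le12\lambda_0\sqrt{(\ell+k)/R(y_{k+1})}.
$$
These bounds sum to $O(\ell\Delta^{\eps/2})\lambda_0\le\Delta^c\lambda_0$, which completes the induction.

We have $|A_k\setminus A_{k+1}|\le2/y_k$, $|A_{k_0}|\le n$, and $\ell+k_0=O(\ln n)$. So (\ref{eq_level}) and the
Cauchy-Schwarz inequality yield
$$
  \sum_{j\in A_0}\left|\frac{b_j}{\lambda_0}-w_j\right|\le\Delta^c+6\sum_{k<k_0}\sqrt{2(\ell+k)y_k}
  +6x_0\sqrt{n(\ell+k_0)}=O(\Delta^c),
$$
where we used $y\le\sqrt\Delta$ and $n\ge1/\Delta$. At most $4\Delta^{-\eps}$ players lie outside $A_0$, and
each of them has $w_j\le\Delta$ and $b_j/\lambda_0\le\Delta^{1/4}$. Thus
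$\Vert b/\lambda_0-w\Vert_1=O(\Delta^c)$. Normalizing $b/\lambda_0$ at most doubles this distance.
\hfill$\blacksquare$

\bigskip

\noindent
\textit{Proof of Theorem~\ref{thm_laws}.}
For $e\le x\le x'\le2x$ we have
\begin{equation}
  \label{eq_h}
  h_{x'}(u)\ge\tfrac14h_x(u),\qquad g_{2x}(u)\le\tfrac12h_x(u)+\one\{u\ge x\},\qquad
  g_x(u)\ge\min\{1,u\}^2/x^2.
\end{equation}
In particular $\delta(x')\le4\delta(x)$. So, with $\delta_l=\delta(2^l)$, the integral converges iff
$\sum_l\delta_l<\infty$, and $\delta(x)\to0$ iff $\delta_l\to0$.

\emph{Sufficiency.} First we show that $\sum_l\delta_l<\infty$ implies $\E X^{3/2}<\infty$. With
$s_l=\E[X^2;X<2^l]$ we have $\E h_{2^l}(X)\le l4^{-l}s_l$, and therefore
$$
  s_{l+1}-s_l\le4^{l+1}\PP(X\ge2^l)\le4l\delta_ls_l
$$
for large $l$. Kronecker's lemma gives $\ln s_l=o(l)$. So $\sum_l2^{-l/2}s_{l+1}<\infty$, as required.

In both parts we may thus assume $\E X^{1+\gamma}<\infty$ and $\delta_l\to0$. Almost surely $W_n/n\to\E X$ and
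$\max_{j\le n}X_j\le n^{1/(1+\gamma)}$ for large $n$. Hence eventually
$\ln(1/\Delta(X^{(n)}))\ge\gamma'\ln n$, where $\gamma'=\gamma/(2+2\gamma)$. Put $K'=4K/\gamma'$ and
$$
  Y_{k,l}=\sum_{j\le2^k}h_{2^l}(X_j),\quad M_{k,l}=|\{j\le2^{k+1}\,:\,X_j\ge2^l\}|,\quad
  \mathcal E_{k,l}=\{Y_{k,l}<K'M_{k,l}\}.
$$
Let $n$ be large, $2^k\le n<2^{k+1}$, and suppose that no $\mathcal E_{k,l}$ with $l\ge k/5$ occurs. Then
$X^{(n)}/W_n$ satisfies the hypothesis of Theorem~\ref{thm_scales}. Indeed, let $x\ge n^{-3/4}$, $m(x)\ge1$,
and $2^l\le xW_n<2^{l+1}$. Then $l\ge k/5$ and $xW_n\le n$, so that
$$
  H(x)\ge\gamma'Y_{k,l}/4\ge KM_{k,l}\ge Km(x).
$$

It remains to bound $\PP(\mathcal E_{k,l})$. Let $p=\PP(X\ge2^l)$ and $t_{k,l}=2^k\E h_{2^l}(X)$, so that
$2^kp=\delta_lt_{k,l}$. We write the factor $M_{k,l}$ below as a sum of indicators, and use independence and
$e^{-u}\le1-u/2$ on $[0,1]$. As soon as $e^{K'}\delta_l\le\tfrac18$, this gives
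\begin{align*}
  \PP(\mathcal E_{k,l})&\le\E\left[M_{k,l}\,e^{K'M_{k,l}-Y_{k,l}}\right]
  \le2^{k+1}pe^{K'}\exp\left(2^{k+1}pe^{K'}-\frac{t_{k,l}-1}2\right)\\
  &\le4e^{K'}\delta_l\,t_{k,l}\,e^{-t_{k,l}/4}.
\end{align*}
We have $t_{k+1,l}=2t_{k,l}$ and, by (\ref{eq_h}), $t_{k,l+1}\le\tfrac23t_{k,l}$ for large $l$. So the sum of
$t_{k,l}e^{-t_{k,l}/4}$ over all $k$, as well as the sum over all large $l$, is bounded by an absolute
constant. If $\sum_l\delta_l<\infty$, then $\sum_k\sum_{l\ge k/5}\PP(\mathcal E_{k,l})<\infty$, and the
Borel-Cantelli lemma gives almost sure convergence. If $\delta_l\to0$, then
$\sum_{l\ge k/5}\PP(\mathcal E_{k,l})\to0$ for $k\to\infty$, which gives convergence in probability.

\emph{Necessity in (a).} Suppose that $\E[1/G(X);X\ge e]<\infty$. Then $\PP(X\ge x)/G(x)\to0$. For
$x\ge2^{l_0}$, say, we get $\delta(x)\le2\PP(X\ge x)/G(x)$ and, by (\ref{eq_h}), $G(2x)\le\tfrac23G(x)$. Hence
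$$
  \sum_{l\ge l_0}\delta_l\le2\,\E\sum_{l\ge l_0\,:\,2^l\le X}\frac1{G(2^l)}\le6\,\E[1/G(X);X\ge e]<\infty.
$$
So, if the integral diverges, Lemma~\ref{lemma_record} applies to $g_x$. Almost surely there are infinitely
many $n$ with $X_n\ge e$ and $\sum_{j<n}g_{X_n}(X_j)\le\tfrac1{10}$. Along them $n=O(X_n^2)$, by the last bound in
(\ref{eq_h}) and the strong law of large numbers. Lemma~\ref{lemma_dominant} gives $\BZI_n(v_n)\to1$ along
these $n$. As $X_n/W_n\to0$, we get $\limsup_nD(X^{(n)})=2$.

\emph{Necessity in (b).} Let $x\to\infty$ along a sequence with $\delta(x)\ge\delta_*>0$, and put
$n=\lfloor1/(20G(x))\rfloor$. Then $n\to\infty$ and $n=O(x^2)$. The $n$ events
$$
  \Big\{X_i\ge x,\ \sum_{j\le n,\,j\ne i}g_x(X_j)\le\tfrac1{10}\Big\},\qquad1\le i\le n,
$$
are disjoint. By Markov's inequality each has probability at least $\PP(X\ge x)/2$. So their union has
probability at least $\PP(X\ge x)/(80G(x))\ge\delta_*/(80+80\delta_*)$. On this union some player has power
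$1-o(1)$ by Lemma~\ref{lemma_dominant}. Since $\Delta(X^{(n)})\to0$, the distance $D(X^{(n)})$ does not tend to
$0$ in probability.\hfill$\blacksquare$

\bigskip

For the last proof we use the following consequence of Feller's version of Cram\'er's theorem
\cite[Theorem 1]{feller}, where $\Phi$ is the standard normal distribution function. If $\tau$ is
sufficiently small and $w_j\le\tau\sigma_A$ for all $j\in A$, then
\begin{equation}
  \label{eq_cramer}
  \PP(Z_A>z\sigma_A)=(1-\Phi(z))\big(1+O(\tau(1+z^3))\big)\quad\text{for }0\le z\le\tau^{-1/3},
\end{equation}
with an absolute implied constant.

\medskip

\noindent
\textit{Proof of Theorem~\ref{thm_laakso}.}
Here we write $\ell=\ln n$ and $\lambda^*=\sqrt{2/\pi}\,e^{(1-t)/2}$. Let $\Vert w\Vert_1=1$ and
$n\Vert w\Vert_2^2\le\ell+t$. All estimates are for large $n$ and uniform in $w$. Put $x=n^{-1/2}\ell^{-2}$,
$A=\{j\,:\,w_j\le x\}$, $B=N\setminus A$, $\alpha=n\sigma_A^2$, and $\beta=n\sigma_B^2$. Then
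$$
  |B|\le2\ell^5,\qquad w(B)\le\frac{2\ell^3}{\sqrt n},\qquad
  \alpha\ge w(A)^2\ge1-\frac{4\ell^3}{\sqrt n},\qquad\alpha+\beta\le\ell+t.
$$

We integrate the tail of $Z_A/\sigma_A$, using (\ref{eq_cramer}) with $\tau=2\ell^{-2}$ up to $4\sqrt\ell$ and
Hoeffding's inequality beyond. This gives
$$
  \E\big[|Z_A|;|Z_A|>z\sigma_A\big]=\sigma_A\left((1+o(1))\sqrt{2/\pi}\,e^{-z^2/2}+O(n^{-4})\right)
$$
uniformly for $0\le z\le3\sqrt\ell$, and by monotonicity for all $z\ge0$. Taking left limits in $z$, the same
holds with a weak inequality in the event. So Lemma~\ref{lemma_key}(a) yields
\begin{equation}
  \label{eq_gauss}
  \lambda_A=(1+o(1))\sqrt{\frac{2n}{\pi\alpha}}\;\E\exp\left(-\frac{nZ_B^2}{2\alpha}\right)+O(n^{-3}).
\end{equation}
By Jensen's inequality the expectation is at least $e^{-\beta/(2\alpha)}$. The function
$\alpha^{-1/2}e^{-(\ell+t-\alpha)/(2\alpha)}$ increases for $\alpha\le\ell+t$. Inserting the lower bound for
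$\alpha$ we find
\begin{equation}
  \label{eq_jensen}
  \sqrt{\frac{2n}{\pi\alpha}}\;e^{-\beta/(2\alpha)}\ge\lambda^*-o(1),\quad\text{so that}\quad
  \lambda_A\ge\lambda^*-o(1).
\end{equation}
Now Lemma~\ref{lemma_key}(b) applies with $\kappa=\ell$ and gives
$\Vert b_A-\lambda_Aw_A\Vert_1\le4\sqrt{n\ell}\,\lambda_Ax=o(\lambda_A)$. Since $w(B)\to0$, we conclude
\begin{equation}
  \label{eq_D}
  D(w)=\frac{2b(B)}{b(B)+\lambda_A}+o(1).
\end{equation}

For the upper bound it remains to show that $b(B)\le1+o(1)$ or $b(B)=o(\lambda_A)$. Recall that
$b(B)\le|B|\le2\ell^5$. If $\beta\le\ell/2$ or $\alpha\ge2$, then (\ref{eq_gauss}) and Jensen's inequality give
$\lambda_A\ge n^{1/4-o(1)}$, and we are done. So let $\beta>\ell/2$ and $\alpha<2$. Let player $1$ have the
largest weight, and put $u=n\sigma_{B\setminus\{1\}}^2$.

If $u\le\sqrt\ell$, then $nw_1^2\ge\ell/3$ and $n\sigma_{N\setminus\{1\}}^2\le2\sqrt\ell$. By
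(\ref{eq_dominant}) and Hoeffding's inequality we have $b_j\le4e^{-\sqrt\ell/12}$ for $j\ne1$, so that
$b(B)\le1+o(1)$.

If $u>\sqrt\ell$, then we assign the players of $B$, in order of decreasing weight, alternately to two sets
$B'$ and $B''$. Both $n\sigma_{B'}^2$ and $n\sigma_{B''}^2$ are at least $u/2$. By (\ref{eq_pz}),
$$
  n\,\E\big(|Z_{B'}|-|Z_{B''}|\big)^2\le\beta-u/3.
$$
Given $|Z_{B'}|$ and $|Z_{B''}|$, we have $Z_B^2=(|Z_{B'}|-|Z_{B''}|)^2$ with probability at least $\tfrac12$. By
Jensen's inequality the expectation in (\ref{eq_gauss}) is therefore at least
$\tfrac12e^{\sqrt\ell/12}e^{-\beta/(2\alpha)}$. Together with (\ref{eq_jensen}) this gives $b(B)=o(\lambda_A)$.

In all cases $D(w)\le2/(1+\lambda^*)+o(1)$. For the lower bound let $nw_1^2=\ell+t-1$ and
$w_2=\dots=w_n=(1-w_1)/(n-1)$. For large $n$ we have $B=\{1\}$ and $\alpha=n(1-w_1)^2/(n-1)\le1$, so that $w$
is admissible. Equation~(\ref{eq_gauss}) gives $\lambda_A\to\lambda^*$, and (\ref{eq_dominant}) gives $b_1\to1$.
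By (\ref{eq_D}) we have $D(w)\to2/(1+\lambda^*)$.\hfill$\blacksquare$

\end{document}
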